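# Recovering Movement from Unordered GPS Locations: Dwell-Time Ranking and the Minimax Rate for Planar Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Activity spaces are usually measured from a set of visited locations whose times and order have been discarded. We ask how much this set reveals about the movement that produced it. We model the movement as a stationary elliptic diffusion on a periodic study area, with a $\beta$-Hölder diffusion matrix, where $\beta>1$ is not an integer. It is recorded at $n$ Poisson times with known mean gap $\Delta\to0$, and $T=n\Delta$ is the nominal duration of the study.

We show that the diffusion matrix can be read off the roughness of an undersmoothed kernel estimate. When $\log^3(1/\Delta)\le T\le\Delta^{1-\beta}$, the pointwise minimax rate is exactly $\Delta^{\beta/(2\beta+2)}$, independently of $T$. The lower bound also holds for all longer studies. In the same range of $T$, the locations determine the whole law of a reversible movement. In the absence of ties, they also give a consistent ranking of places by dwell time.

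## 1. Introduction

A place can account for much of a person's time because it is visited often, or because each visit is long. The distinction matters in studies of exposure, since many brief passages through a market are not the same as an afternoon spent there. Ecologists make the same distinction for animals (Benhamou and Riotte-Lambert, 2012). A map of total time use does not separate the two cases.

Chen and Dobra (2020) measure activity spaces through density ranking and three summary curves. Their method shares its input with ellipses, convex polygons and kernel density estimation: the set $\mathcal X$ of recorded locations. They point out that the passage from a GPS track to $\mathcal X$ discards the times, the order and the routes. This raises a question about every method of this kind. Does $\mathcal X$ describe only where time is spent, or does it also describe how the individual moves?

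In this paper we answer the question for diffusive movement on a periodic study area, recorded by a fast Poisson clock. The answer has two parts.

First, the movement leaves a readable trace. At the scale of one step the locations are more clustered than independent points, and the clustering encodes the local speed and the preferred axis of travel. We turn this into an explicit estimator of the diffusion matrix, which makes no attempt to restore the order.

Second, the trace saturates. Once a region has been well explored, the information in $\mathcal X$ about its diffusivity is at most a constant times its area, measured in squared step lengths. Further visits cannot raise this ceiling. The two parts give matching rates for studies whose duration lies between a power of $\log(1/\Delta)$ and a power of $1/\Delta$.

Section 2 describes the data, and Section 3 reviews earlier work. Section 4 defines the estimator, and Section 5 gives the upper and lower bounds. Section 6 introduces dwell-time ranking, and Section 7 discusses the scope of the results. The assumptions and proofs are in the appendices.

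## 2. GPS data without time stamps

The study area is the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. The individual follows a stationary diffusion with generator
$$L=\sum_{j,k}a_{jk}(x)\partial_j\partial_k+b(x)\cdot\nabla .$$
Both $a$ and $b$ are unknown, and the diffusion need not be reversible. Its invariant density $f$ describes long-run time use.

Locations $X_1,\dots,X_n$ are recorded at the first $n$ rings of an independent Poisson clock with mean gap $\Delta$. We observe only the unordered set $\mathcal X=\{X_1,\dots,X_n\}$. We write
$$T=n\Delta,\qquad \ell=\sqrt\Delta,\qquad \Lambda=\log(1/\Delta).$$
Thus $\ell$ is the order of magnitude of one step.

Given the path and the time of the next ring, $\mathcal X$ is an independent sample from the occupation measure of the path. This is the sampling scheme of Chen and Dobra (2020), with their distribution $\mathsf P_{\sf GPS}$ generated by an actual trajectory.

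## 3. Existing approaches

### 3.1. Methods based on the density

Density ranking (Chen, 2019; Chen and Dobra, 2020) orders places by time use. This quantity does not constrain the speed of travel. Indeed, for any smooth positive density $f$ and any smooth elliptic $a$, the drift
$$b=f^{-1}\operatorname{div}(fa)\tag{1}$$
gives a reversible diffusion with invariant density $f$. Weinreb et al. (2018) discuss this obstruction for snapshots of independent cells.

### 3.2. Methods based on ordered records

With ordered records, $a$ can be estimated from transitions. For a scalar diffusivity and regular high-frequency sampling, the benchmark rate in the plane is $n^{-\beta/(2\beta+2)}$ (Hoffmann and Ray, 2025). Low-frequency sampling is treated by Gobet, Hoffmann and Reiß (2004) and Nickl (2024), and random gaps in one dimension by Chorowski and Trabs (2016). All of these methods need to know which record follows which.

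### 3.3. Methods for unordered data

Huang and Schneider (2009) and Tran, Tran and Nguyen (2026) fit linear dynamics to unordered observations by inferring their temporal arrangement. Nickl and Seizilles (2025) recover a diffusivity from the positions at which particles are killed, given the killing potential. Pemantle et al. (2001) study what a projection of the exact Brownian occupation measure reveals about the path. We know of no nonparametric rate, and no lower bound, for a diffusion matrix estimated from the unordered records of one path.

Several of our ingredients are classical. The fluctuations of a reversible chain's occupation measure are governed by its Dirichlet form (Kipnis and Varadhan, 1986), and the scattering pattern of a polymer reflects its step length (Debye, 1947). We use the structure tensor of image analysis (Bigün and Granlund, 1987) and the martingale approximation of Gordin and Lifšic (1978). Our lower bound uses the segment reversal of Croes (1958) and Pósa (1976). The new step is to combine such reversals into a martingale that cancels nearly all of the score.

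## 4. The roughness of a kernel estimate

Let $K$ be a radial band-pass kernel, as in assumption (K) of Appendix A. Define
$$G(w)=\sum_{i=1}^n\nabla K\Big(\frac{X_i-w}{\ell}\Big),$$
with each summand periodized. Up to a constant, $G$ is the gradient of a kernel estimate whose bandwidth is one step. For a window $\zeta$, we measure its roughness by the matrix
$$S(\zeta)=\frac1T\int_{\mathbb T}\zeta(w)\,G(w)G(w)^{\top}dw .$$

We will show that $S(\zeta)$ is close to $n^{-1}\sum_i\zeta(X_i)V(a(X_i))$, where
$$V(a)=\tfrac12\|\nabla K\|_2^2\,I+2\|K\|_2^2\,M(a),\qquad M(a)=\frac{a^{-1/2}}{\operatorname{tr}a^{1/2}}.\tag{2}$$
Independent points would produce the first term. The second is due to the movement, and it determines the diffusion matrix through
$$a=\frac{M^{-2}}{\operatorname{tr}M^{-1}}.\tag{3}$$

To estimate $a(x)$, choose a second bandwidth $h$, a degree $r$, and a smooth probability density $\chi$ supported in the unit disc. For multi-indices $|\nu|,|\nu'|\le r$, put
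$$\zeta_\nu(y)=\frac1{h^2}\chi\Big(\frac{y-x}h\Big)\Big(\frac{y-x}h\Big)^{\nu},\qquad B_{\nu\nu'}=\frac1n\sum_i\zeta_\nu(X_i)\Big(\frac{X_i-x}h\Big)^{\nu'} .$$
The entry $B_{00}=\hat f_h(x)$ is an ordinary kernel density estimate. The local polynomial estimate of $V(a(x))$ is
$$\hat V(x)=\sum_\nu(B^{-1})_{0\nu}\,S(\zeta_\nu),$$
with $\hat V(x)=0$ if $B$ is singular.

Finally, let $\hat a(x)$ minimize $|V(a)-\hat V(x)|$ over symmetric matrices with $A^{-1}I\le a\le2AI$. Here $A$ is the constant in assumption (P), and $|\cdot|$ is the Frobenius norm. Every step depends on the data only through $\mathcal X$.

## 5. Asymptotic properties

Let $\Theta$ be the class of coefficients in assumption (P). Throughout, $\Delta$ is sufficiently small. This threshold and the positive constants $c,C$ depend only on $\Theta$, $K$ and $\chi$.

**Theorem 1.** *Assume (P), (S) and (K) from Appendix A.*

*(a) If $\Lambda^3\le T\le\Delta^{1-\beta}$, $r=\lfloor\beta\rfloor$ and $h=\Delta^{1/(2\beta+2)}$, then*
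$$\sup_{x\in\mathbb T}\ \mathbb E\,|\hat a(x)-a(x)|\le C\Delta^{\beta/(2\beta+2)} .$$

*(b) If $1\le T\le\Delta^{1-\beta}$, $r=0$ and $h=(\ell\Lambda)^{1/2}$, then*
$$\mathbb E\int|\hat a(x)-a(x)|\,\hat f_h(x)\,dx\le C\Delta^{1/4}\Lambda^{1/2}.$$

All proofs are in Appendix B. Part (b) covers a study of fixed duration: the diffusion matrix is then recovered in the places where the individual spent time.

The bound in part (a) does not improve as the study lengthens. The next result explains why. It concerns movements that all have the same uniform time use.

**Theorem 2.** *Assume (S) and $T\ge\Lambda^2$. Let $\psi$ be smooth, with $|\psi|\le1$, and supported in a square of side $h\in[\ell,1/4]$. Suppose that the generators $L_\theta=\operatorname{div}((1+\theta\psi)\nabla)$, $0\le\theta\le\theta_1$, satisfy (P). Then every bounded statistic $\phi(\mathcal X)$ obeys*
$$\Big|\frac d{d\theta}\mathbb E_\theta\,\phi(\mathcal X)\Big|^2\le C\,\frac{h^2}{\Delta}\;\mathbb E_\theta\,\phi(\mathcal X)^2 .$$
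*Equivalently, the Fisher information of $\mathcal X$ about $\theta$ is at most $Ch^2/\Delta$.*

If the order is kept, the information grows linearly in $n$. Without the order, it is bounded by a constant times the number of step-sized cells in the perturbed square. This gives a matching lower bound.

**Theorem 3.** *Assume (P), (S) and $T\ge\Lambda^2$. For every $x\in\mathbb T$,*
$$\inf_{\tilde a}\ \sup_{\Theta}\ \mathbb E\,|\tilde a(\mathcal X)-a(x)|\ge c\,\Delta^{\beta/(2\beta+2)} .$$
*The bound holds even if the movement is known to be reversible and isotropic, with $f\equiv1$. Hence $\Delta^{\beta/(2\beta+2)}$ is the minimax rate whenever $\Lambda^3\le T\le\Delta^{1-\beta}$.*

Theorem 3 places no upper limit on $T$. In particular, for a fixed small $\Delta$, no estimator based on $\mathcal X$ is uniformly consistent as $n\to\infty$.

## 6. Dwell-time ranking

Starting from $x$, the mean time needed to move a small distance $\varepsilon$ is $(1+o(1))\varepsilon^2D(x)$, where
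$$D(x)=\frac1{2\operatorname{tr}a(x)} .$$
This follows from Dynkin's formula applied to $|y-x|^2$. We define the *dwell-time ranking* by
$$\alpha_D(x)=\int\mathbf 1\{D(y)\le D(x)\}\,f(y)\,dy .$$
In the absence of ties, the set $\{\alpha_D\ge1-\gamma\}$ holds the fraction $\gamma$ of the individual's time during which movement is slowest.

Let $\tilde a$ be an $L^1$-nearest point to $\hat a$ among the matrix fields allowed by (P). Put $\hat D=1/(2\operatorname{tr}\tilde a)$ and, by analogy with density ranking,
$$\hat\alpha_D(x)=\frac1n\sum_{i=1}^n\mathbf 1\{\hat D(X_i)\le\hat D(x)\}.$$

**Theorem 4.** *Fix $(a,b)\in\Theta$, and let $\Delta\to0$ under the conditions of Theorem 1(a).*

*(a) If every level set $\{D=t\}$ has area zero, then $\sup_x|\hat\alpha_D(x)-\alpha_D(x)|\to0$ in probability. The mass-volume curve $\gamma\mapsto\mathsf{Vol}\{\hat\alpha_D\ge1-\gamma\}$ converges uniformly, in probability, to that of $\alpha_D$.*

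*(b) If the movement is reversible, then both $a$ and $b$ can be estimated from $\mathcal X$ consistently in the uniform norm.*

Part (b) says that the law of a reversible movement survives the removal of the time stamps. Some restriction is necessary, because a stationary diffusion and its time reversal give $\mathcal X$ the same distribution.

## 7. Discussion

A location set has two useful scales. Coarse smoothing estimates time use. The fluctuations at the scale of one step, normally treated as noise, estimate speed and the axis of travel. For a reversible diffusion, the two scales together determine the movement law.

The results bear on study design. If only locations will be retained, more frequent records improve the attainable rate, while a longer study does not. They also bear on confidentiality, since deleting time stamps does not hide where a person moves slowly.

The theory has limits. It covers movement through open areas, and not the point anchors and one-dimensional roads of the mixture model of Chen and Dobra (2020). It assumes a Poisson clock and no measurement error, and we have not tested it on data. The restriction $T\le\Delta^{1-\beta}$ prevents the roughness of $f$ from masking the roughness due to movement. We do not know the minimax rate beyond it. The direction of a circulating flow is always lost, and we leave open whether its strength can be recovered.

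## Appendix A. Theoretical assumptions

**(P)** A non-integer $\beta>1$ and a constant $A\ge2$ are fixed. The matrix $a$ is symmetric, with $a\ge A^{-1}I$. Its entries have $C^\beta(\mathbb T)$ norm at most $A$, and those of $b$ have $C^{\beta-1}(\mathbb T)$ norm at most $A$.

**(S)** The diffusion is stationary. The gaps between records are independent exponential variables with known mean $\Delta$, and are independent of the path.

**(K)** $K$ is real, radial and nonzero. Its Fourier transform is smooth, with compact support not containing the origin. The function $\chi$ is a smooth probability density supported in the unit disc, and is positive on $\{|u|\le1/2\}$.

We use standard consequences of (P). The generator can be written in divergence form with bounded coefficients. Hence its transition density satisfies (Aronson, 1968)
$$ct^{-1}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-1}e^{-c|x-y|^2/t},\qquad 0<t\le1,$$
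where $|x-y|$ is the distance on the torus. Doeblin's argument then gives $c\le f\le C$, and $|p_t(x,y)-f(y)|\le Ce^{-ct}$ for $t\ge1$. The Schauder estimates give $\|f\|_{C^\beta}\le C$. For these estimates, the Harnack inequality and interior gradient bounds, see Gilbarg and Trudinger (2001, Chapters 6 and 8).

## Appendix B. Proofs of theoretical results

### B.1. Preliminaries

We measure length in steps. Put $Y_i=X_i/\ell$, and extend the stationary sequence to include $Y_0$. This is a Markov chain on the torus of side $1/\ell$, with invariant density $\pi(y)=\Delta f(\ell y)$. Its transition operator is
$$P=(I-\mathcal L)^{-1},\qquad \mathcal L=\sum_{j,k}a_{jk}(\ell y)\partial_j\partial_k+\ell\,b(\ell y)\cdot\nabla .$$
Let $p$ and $p^{(k)}$ be the one-step and $k$-step densities. Integrating the bounds of Appendix A against exponential and gamma densities gives
$$c\,\mathbf 1\{|x-y|\le3\}\le p(x,y)\le C\big(1+\log_+|x-y|^{-1}\big)e^{-c|x-y|},\tag{4}$$
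$$|p^{(k)}(x,y)-\pi(y)|\le Ck^{-1}e^{-ck\Delta},\qquad k\ge2.\tag{5}$$

Fix $m=\lceil C_0/\Delta\rceil$, with $C_0$ so large that $c\Delta\le p^{(k)}\le C\Delta$ for all $k\ge m$. Put $\omega_w(y)=(1+|y-w|)^{-4}$. By (4), $P(\omega_w^j)\le C_j\omega_w^j$ for each fixed power $j$. By (5),
$$\mathbb E\,\omega_w(Y_i)\le C\Delta,\qquad \sum_{k=0}^m\|P^k\omega_w\|_\infty\le C\Lambda.\tag{6}$$

**Lemma 5.** *Assume (P) and (S), and let $i\le n$.*

*(a) If $|g|\le\omega_w$, then $\operatorname{Var}\sum_{j=1}^ng(Y_j)\le CT\Lambda$.*

*(b) Let $(H_j)$ be a martingale of the chain, with values in a Hilbert space. Suppose that $H_0=0$ and $|H_j-H_{j-1}|\le\omega_w(Y_{j-1})+\omega_w(Y_j)$. Then*
$$\mathbb E|H_i|^2\le CT,\qquad \mathbb E\big[\omega_w(Y_i)|H_i|^2\big]\le C\Delta(T+\Lambda^2).$$

*(c) Let $Q$ be a square of area $|Q|\ge1$, and let $N_{Q,i}=\#\{1\le j\le i:Y_j\in Q\}$. If $i\ge2m$, then*
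$$\mathbb P\big(N_{Q,i}\le c\,i\Delta|Q|\big)\le e^{-ci\Delta/\Lambda}.$$

*Proof.* (a) By (5) and (6), the covariance at lag $k$ is at most $C\Delta(k+1)^{-1}e^{-ck\Delta}$ in absolute value. Summing over pairs gives $Cn\Delta\Lambda$.

(b) The first bound follows from (6) and the orthogonality of the increments. For the second, let $i'=(i-m)_+$. If $i'>0$, the conditional mean of $\omega_w(Y_i)$ given the past at time $i'$ is at most $C\Delta$. Thus $H_{i'}$ contributes at most $C\Delta T$.

Next, $|H_i-H_{i'}|\le2\sum_{j=i'}^i\omega_w(Y_j)$. By the Markov property and (6), this part contributes at most
$$C\sum_{i'\le j\le k\le i}\Delta\,\|P^{k-j}\omega_w\|_\infty\|P^{i-k}\omega_w\|_\infty\le C\Delta\Lambda^2 .$$

(c) Divide time into blocks of length $2m$. Let $N$ be the number of visits to $Q$ in the second half of a block, divided by $|Q|$. By (5), $\sum_{k\le m}\|P^k\mathbf 1_Q\|_\infty\le C\Lambda|Q|$. Therefore, conditionally on the past at the start of the block, $\mathbb EN\ge c$ and $\mathbb EN^2\le C\Lambda$.

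Take $t$ to be a small constant times $1/\Lambda$. Under the same conditioning,
$$\mathbb Ee^{-tN}\le1-t\,\mathbb EN+\tfrac12t^2\,\mathbb EN^2\le e^{-ct/2}.$$
There are at least a constant times $i\Delta$ blocks, so Chernoff's bound finishes the proof. ∎

### B.2. The upper bound

**Lemma 6.** *Assume (P), (S), (K), $1\le T\le\Delta^{1-\beta}$ and $\ell\le h\le\Lambda^{-1/2}$. For each window $\zeta=\zeta_\nu$ with $|\nu|\le\lfloor\beta\rfloor$,*
$$\mathbb E\Big|S(\zeta)-\frac1n\sum_{i=1}^n\zeta(X_i)V(a(X_i))\Big|\le C\,\frac\ell h\Big(1+\frac\Lambda{\sqrt T}\Big).$$

*Proof.* We regard $\zeta$, $a$ and $G$ as functions of the rescaled variable. Then $a$ has Lipschitz constant $C\ell$, and $S(\zeta)=n^{-1}\int\zeta\,GG^\top$. Moreover,
$$\int|\zeta|\le\frac C\Delta,\qquad \int\zeta^2\le\frac C{\Delta h^2},\qquad \int|\zeta(y+z)-\zeta(y)|\,dy\le\frac{C\ell|z|}{\Delta h}.\tag{7}$$

**Step 1: a martingale approximation.** Let $\kappa=\nabla K$. For a constant matrix $a$, define the vector field $v^a$ through its Fourier transform,
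$$\widehat{v^a}(\xi)=\hat\kappa(\xi)/(\xi^\top a\xi).$$
By (K), $v^a$ is a Schwartz function that depends smoothly on $a$. It solves $-\sum a_{jk}\partial_j\partial_kv^a=\kappa$.

Let $\kappa_w$ and $v_w$ be the periodizations of $\kappa(\cdot-w)$ and $v^{a(w)}(\cdot-w)$. The coefficients of $\mathcal L$ at $y$ differ from the frozen ones by at most $C\ell(1+|y-w|)$. Hence
$$-\mathcal Lv_w=\kappa_w+\rho_w,\qquad |\rho_w|\le C\ell\,\omega_w .$$

Put $U_w=(I-\mathcal L)v_w=v_w+\kappa_w+\rho_w$, so that $PU_w=v_w$. The variables
$$d_i(w)=U_w(Y_i)-v_w(Y_{i-1})$$
are therefore martingale differences. Up to a constant factor, Lemma 5(b) applies to $H_i(w)=\sum_{j\le i}d_j(w)$. We have $G(w)=H_n(w)+R(w)$, where
$$R(w)=v_w(Y_0)-v_w(Y_n)-\sum_{i=1}^n\rho_w(Y_i).$$

All moments of $\kappa$ vanish, so
$$|\mathbb ER(w)|=|\mathbb EG(w)|=T\Big|\int_{\mathbb R^2}\kappa(z)f(\ell(w+z))\,dz\Big|\le CT\ell^\beta .$$
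Lemma 5(a) bounds the variance of $R(w)$ by $CT\Delta\Lambda$. Since $T\Delta^\beta\le\Delta$, we obtain $\mathbb E|R(w)|^2\le CT\Delta\Lambda$.

Also $\mathbb E|H_n(w)|^2\le CT$. By (7) and the Cauchy–Schwarz inequality, replacing $G$ by $H_n$ in $S(\zeta)$ costs at most $C\sqrt{\Delta\Lambda}\le C\ell/h$ in mean.

**Step 2: the diagonal terms.** Let $J_i=\int\zeta(w)d_i(w)d_i(w)^\top dw$. By (6) and (7), $\mathbb E|J_i|^2\le C/h^2$. Replacing each $J_i$ in $n^{-1}\sum J_i$ by its conditional mean given the past therefore costs at most $C/(h\sqrt n)\le C\ell/h$.

Given $Y_{i-1}=y$, this conditional mean is $\int\zeta(w)\Gamma_w(y)\,dw$, where
$$\Gamma_w=P(U_wU_w^\top)-v_wv_w^\top,\qquad |\Gamma_w|\le C\omega_w^2 .$$
For a constant matrix $a$, put
$$P_a=\Big(I-\sum a_{jk}\partial_j\partial_k\Big)^{-1},\qquad U^a=v^a+\kappa,\qquad \Gamma^a=P_a(U^aU^{a\top})-v^av^{a\top}.$$

We claim that
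$$|\Gamma_w(y)-\Gamma^{a(y)}(y-w)|\le C\ell\,\omega_w(y),\tag{8}$$
where $\Gamma^a$ is periodized. To see this, let $a=a(w)$ and $g=U^aU^{a\top}$. Let $g_w$ and $\varphi_w$ be the periodized translates of the Schwartz functions $g$ and $P_ag$.

As in Step 1, $(I-\mathcal L)\varphi_w=g_w+O(\ell\omega_w)$. Also $U_wU_w^\top=g_w+O(\ell\omega_w)$, because distinct periodic translates are centred at least $1/\ell$ apart. Applying $P$ gives $P(U_wU_w^\top)=\varphi_w+O(\ell\omega_w)$. Replacing $a(w)$ by $a(y)$ costs a further $O(\ell\omega_w)$, which proves (8).

The operator $P_a$ preserves integrals. By Plancherel's identity,
$$\int\Gamma^a=\frac1{4\pi^2}\int\xi\xi^\top|\hat K(\xi)|^2\Big(1+\frac2{\xi^\top a\xi}\Big)d\xi=V(a).$$
For the last equality, diagonalize $a$ with eigenvalues $s^2,t^2$. The average of $\cos^2u/(s^2\cos^2u+t^2\sin^2u)$ over the circle is $1/(s(s+t))$, which gives (2).

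The conditional mean of $J_i$ thus differs from $\zeta(y)V(a(y))$ by at most
$$C\int\big(\ell|\zeta(w)|+|\zeta(w)-\zeta(y)|\big)\omega_w(y)\,dw .$$
By (7), the mean of this quantity under $\pi$ is at most $C\ell/h$. Shifting the sum from $Y_{i-1}$ to $Y_i$ costs $C/n$.

**Step 3: the off-diagonal terms.** What remains is $O+O^\top$, where
$$O=\frac1n\sum_{i=1}^n\int\zeta(w)\,d_i(w)H_{i-1}(w)^\top dw .$$
The summands are martingale differences. The conditional $L^2$ norm of $d_i(w)$ is at most $C\omega_w(Y_{i-1})$. By the Minkowski and Cauchy–Schwarz inequalities, the conditional second moment of the $i$th summand is at most
$$C\int\zeta(w)^2\,\omega_w(Y_{i-1})\,|H_{i-1}(w)|^2\,dw .$$
Lemma 5(b) and (7) now give
$$\mathbb E|O|^2\le\frac{C(T+\Lambda^2)}{nh^2}=C\,\frac{\Delta}{h^2}\Big(1+\frac{\Lambda^2}T\Big).$$
This completes the proof. ∎

**Proof of Theorem 1.** By (2) and (3), $V$ is bi-Lipschitz on $\{A^{-1}I\le a\le2AI\}$. Hence $|\hat a(x)-a(x)|\le C|\hat V(x)-V(a(x))|$.

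(a) Choose finitely many points of $\{|u|<1/2\}$ at which no nonzero polynomial of degree at most $r$ vanishes simultaneously. Surround them by small disjoint squares. If the squares are small enough, this property holds uniformly over all choices of one point from each square.

Map the squares into the study area by $u\mapsto x+hu$. If each image contains at least $cnh^2$ locations, then $B\ge c'I$. By Lemma 5(c), this fails with probability at most $Ce^{-cT/\Lambda}\le C\Delta$. Since $\hat a$ is bounded, the failure contributes at most $C\Delta$ to the risk.

Let $\sum_\nu c_\nu((y-x)/h)^\nu$ be the Taylor polynomial of $V(a(y))$ at $x$. Then $c_0=V(a(x))$, and
$$\frac1n\sum_i\zeta_\nu(X_i)V(a(X_i))=\sum_{\nu'}B_{\nu\nu'}c_{\nu'}+O\big(h^\beta\hat f_h(x)\big).$$
Since $\mathbb E\hat f_h(x)\le C$, Lemma 6 bounds the risk by $C(\ell/h+h^\beta+\Delta)$. For the chosen bandwidth, $\ell/h=h^\beta=\Delta^{\beta/(2\beta+2)}$.

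(b) Here $\hat V(x)=S(\zeta_0)/\hat f_h(x)$ whenever the denominator is positive. Therefore
$$\hat f_h(x)\,|\hat V(x)-V(a(x))|\le\Big|S(\zeta_0)-\frac1n\sum_i\zeta_0(X_i)V(a(X_i))\Big|+Ch\hat f_h(x).$$
Integrating over $x$ and applying Lemma 6 gives the bound $C(\ell\Lambda/h+h)$. Now substitute $h=(\ell\Lambda)^{1/2}$. ∎

### B.3. The lower bound

**Proof of Theorem 2.** We work in rescaled units, at a fixed $\theta$. The density $p$ is now symmetric, and $\pi$ is constant. Cover the support of $\psi$ by at most $Ch^2/\Delta$ disjoint unit squares $Q$, with centres $w_Q$.

**Step 1: kernel bounds.** Put $q_Q(z)=\inf_{w\in Q}p(z,w)$. By (4), $q_Q(z)\le Ce^{-c|z-w_Q|}$, and $q_Q\ge c$ within distance one of $Q$. We need two further bounds:
$$p(x,y)\ge q_Q(x)q_Q(y),\tag{9}$$
$$|\nabla_wp(z,w)|\le Cq_Q(z)\big(1+|z-w|^{-5/4}\big),\qquad w\in Q.\tag{10}$$

For (9), let $\tau$ be the time at which the rescaled diffusion hits the closure of $Q$. Since $p$ is its resolvent kernel, the strong Markov property gives $p(x,y)\ge\mathbb E_x[e^{-\tau}]\,q_Q(y)$. Moreover, $\mathbb E_xe^{-\tau}\ge P\mathbf 1_Q(x)\ge q_Q(x)$.

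For (10), note that $p(z,\cdot)$ is a positive solution of $\mathcal Lu=u$ away from $z$. If $z$ is at distance at least one from $Q$, the Harnack inequality and the interior gradient bound give (10). Otherwise, apply the gradient bound on the disc of radius $|z-w|/2$ about $w$, and use (4).

**Step 2: a local decomposition of the score.** The resolvent identity reads
$$p_{\theta'}(x,y)-p_\theta(x,y)=-(\theta'-\theta)\int\psi(w)\,\nabla_wp_{\theta'}(x,w)\cdot\nabla_wp_\theta(y,w)\,dw .$$
The gradients are dominated by (10), and are continuous in $\theta$ off the diagonal by interior regularity. Hence $p$ is differentiable in $L^1$, with derivative $\dot p=\sum_Q\dot p_Q$, where
$$\dot p_Q(x,y)=-\int_Q\psi(w)\,\nabla_wp(x,w)\cdot\nabla_wp(y,w)\,dw .$$

Since $\int p(z,w)\,dz=1$ for every $w$, each piece has both marginals zero:
$$\int\dot p_Q(x,y)\,dx=\int\dot p_Q(x,y)\,dy=0.\tag{11}$$
By (10), $|\dot p_Q(x,y)|\le Cq_Q(x)q_Q(y)(1+|x-y|^{-1/2})$. Define the norms
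$$\|g\|_x^2=\int\frac{g(y)^2}{p(x,y)}\,dy,\qquad \|g\|_Q^2=\int\frac{g(y)^2}{q_Q(y)}\,dy .$$
Then $\|g\|_x\le\|g\|_Q$ for $x\in Q$. Using (9), we also obtain
$$\|\dot p_Q(x,\cdot)\|_x\le Cq_Q(x)^{1/2}\le C\omega_{w_Q}(x),\qquad \|\dot p_Q(x,\cdot)\|_Q\le Cq_Q(x).\tag{12}$$

The score of the ordered sample is $\sum_{i<n}s_i$, where $s_i=(\dot p/p)(Y_i,Y_{i+1})$. Thus
$$\frac d{d\theta}\mathbb E\phi=\mathbb E\Big[\phi\sum_{i=1}^{n-1}s_i\Big].$$
Reversing the whole sequence preserves its law and $\phi$, and exchanges $s_i$ with $s_{n-i}$. It therefore suffices to bound the contribution of any set of indices $i\ge n/2$.

**Step 3: variables that no statistic of $\mathcal X$ can detect.** Put $W_{Q,i}=1/\max(N_{Q,i},c_1T)$, where $c_1$ is a small constant. Define
$$Z_i=\sum_QW_{Q,i}\sum_{j=1}^{i-1}\mathbf 1_Q(Y_j)\,\frac{\mathbf 1_Q(Y_{j+1})\,\dot p_Q(Y_i,Y_{i+1})-\mathbf 1_Q(Y_i)\,\dot p_Q(Y_{j+1},Y_{i+1})}{p(Y_j,Y_{j+1})\,p(Y_i,Y_{i+1})}.$$
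We claim that
$$\mathbb E[\phi Z_i]=0.\tag{13}$$

Fix $Q$ and $j$, and write the expectation of the corresponding term as an integral. The denominator cancels two factors of the joint density. Now reverse the segment $(Y_{j+1},\dots,Y_i)$.

This change of variables preserves Lebesgue measure, $\phi$, $W_{Q,i}$, $Y_j$ and $Y_{i+1}$. Since $p$ is symmetric, it also preserves the product of the remaining factors of the density. It exchanges $Y_{j+1}$ and $Y_i$, and so changes the sign of the numerator. This proves (13).

**Step 4: these variables cancel most of the score.** Introduce
$$E_{Q,i}=\sum_{j=1}^{i-1}\mathbf 1_Q(Y_j)\Big(\frac{\mathbf 1_Q(Y_{j+1})}{p(Y_j,Y_{j+1})}-1\Big),\qquad F_{Q,i}=\sum_{j=1}^{i-1}\mathbf 1_Q(Y_j)\,\frac{\dot p_Q(Y_{j+1},\cdot)}{p(Y_j,Y_{j+1})}.$$
The first is a real martingale in $i$, because $|Q|=1$. By (11), the second is a martingale in the Hilbert space with norm $\|\cdot\|_Q$. By (4), (12) and the definition of $q_Q$, their increments are bounded by $C\mathbf 1_Q(Y_j)$. Lemma 5(b) therefore applies to both.

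Rearranging the definition of $Z_i$ gives $s_i-Z_i=g_i(Y_{i+1})/p(Y_i,Y_{i+1})$, where
$$g_i=\sum_Q\Big\{\big[1-W_{Q,i}(N_{Q,i-1}+E_{Q,i})\big]\dot p_Q(Y_i,\cdot)+\mathbf 1_Q(Y_i)\,W_{Q,i}\,F_{Q,i}\Big\}.$$
The function $g_i$ is determined by $Y_1,\dots,Y_i$, and it integrates to zero by (11). Hence the $s_i-Z_i$ are martingale differences, with conditional variances $\|g_i\|_{Y_i}^2$.

Put
$$\eta_{Q,i}=\mathbf 1\{N_{Q,i}<c_1T\}+\frac{1+|E_{Q,i}|+\|F_{Q,i}\|_Q}{T}.$$
By (12), $\|g_i\|_{Y_i}\le C\sum_Q\omega_{w_Q}(Y_i)\,\eta_{Q,i}$. Since $\sum_Q\omega_{w_Q}\le C$, the Cauchy–Schwarz inequality gives
$$\mathbb E(s_i-Z_i)^2\le C\sum_Q\mathbb E\big[\omega_{w_Q}(Y_i)\,\eta_{Q,i}^2\big].$$

For $i\ge n/2$ we have $i-m\ge n/4\ge2m$. The indicator in $\eta_{Q,i}$ is at most $\mathbf 1\{N_{Q,i-m}<c_1T\}$. Conditioning at time $i-m$ and using Lemma 5(c), its contribution is at most $C\Delta e^{-cT/\Lambda}$ if $c_1$ is small. Lemma 5(b) handles the other terms. Since $T\ge\Lambda^2$,
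$$\mathbb E\big[\omega_{w_Q}(Y_i)\,\eta_{Q,i}^2\big]\le C\Delta\Big(e^{-cT/\Lambda}+\frac{T+\Lambda^2}{T^2}\Big)\le\frac{C\Delta}T=\frac Cn .$$

Now sum over the squares, and over any set of indices $i\ge n/2$. By orthogonality,
$$\mathbb E\Big(\sum_i(s_i-Z_i)\Big)^2\le\frac{Ch^2}\Delta .$$
By (13), $\mathbb E[\phi\sum_is_i]=\mathbb E[\phi\sum_i(s_i-Z_i)]$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 3.** Let $h=\Delta^{1/(2\beta+2)}$. Take a smooth function $0\le\psi_0\le1$, supported in the unit square centred at the origin, with $\psi_0(0)=1$. Put $\psi=\psi_0((\cdot-x)/h)$ and $\theta_1=c_0h^\beta$.

For small $c_0$, the generators $L_\theta$ with $0\le\theta\le\theta_1$ satisfy (P). They are reversible and isotropic, with $f\equiv1$. Apply Theorem 2 to indicator functions and integrate over $\theta$. The total variation distance between the laws of $\mathcal X$ at $0$ and at $\theta_1$ is then at most
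$$C\theta_1h/\ell=Cc_0 .$$
Choose $c_0$ so that this is at most $1/2$. The two values of $a(x)$ differ by $\theta_1I$. Le Cam's two-point inequality shows that every estimator has risk at least $c\theta_1$ under one of the two laws. ∎

### B.4. Ranking and the movement law

**Proof of Theorem 4.** By Theorem 1(a), $\|\tilde a-a\|_{L^1}\le2\|\hat a-a\|_{L^1}\to0$ in probability. The matrix fields allowed by (P) form a compact subset of $C^1$, so the convergence also holds in $C^1$.

For bounded $g$, (5) gives $\operatorname{Var}(n^{-1}\sum_ig(X_i))\le C\|g\|_\infty^2/T$. The empirical measure of $\mathcal X$ therefore converges weakly to $f(x)\,dx$, in probability.

(a) The distribution function of $D(X_1)$ is continuous, so its empirical version converges uniformly in probability. Together with $\|\hat D-D\|_\infty\to0$, this gives $\|\hat\alpha_D-\alpha_D\|_\infty\to0$ in probability.

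The variable $\alpha_D(X_1)$ is uniform on $[0,1]$, and $f\ge c$. The mass-volume curve of $\alpha_D$ is therefore Lipschitz. It follows that the two curves differ by at most $C\|\hat\alpha_D-\alpha_D\|_\infty$.

(b) The densities with $g\ge c$ and $\|g\|_{C^\beta}\le C$ form a compact subset of $C^1$ that contains $f$. Let $\tilde f$ be a member of this set nearest to the empirical measure in the bounded Lipschitz metric. Then $\tilde f\to f$ weakly in probability, and hence in $C^1$ by compactness.

A reversible diffusion satisfies (1). Consequently, $\tilde f^{-1}\operatorname{div}(\tilde f\tilde a)$ converges uniformly to $b$, in probability. ∎
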